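# Every Vector Matters: Dimension Lower Bounds for Reproducing the Rankings of Multi-Vector Collaborative Metric Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diversity-Promoting Collaborative Metric Learning (DPCML) gives each user $C$ vectors and ranks items by their distance to the nearest one. This paper asks whether a larger dimension can stand in for some of these vectors, when every user's complete ranking must be reproduced and all embeddings may be relearned. We first show that two vectors per user in the plane can generate rankings of $N$ items for which a single vector needs dimension exactly $N-1$. This is the largest possible separation, since $N-1$ dimensions suffice for arbitrary rankings. On the same instance, the least pairwise error in dimension $D\le N/4-1$ is $\Theta(D^{-2})$. We then prove a strict hierarchy: for every $C\ge2$, no fixed dimension lets $C-1$ vectors reproduce all rankings generated by $C$ vectors in the plane. This holds even if an arbitrary router chooses which vector scores each item. For $C\ge3$, our unconditional dimension bound is an iterated logarithm of $N$. If the embeddings lie in the unit ball and each score gap shrinks at most polynomially, the bound is a power of $N$, already for uniformly random users and items.

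## 1 Introduction

Most recommender systems (RS) store users and items as vectors and sort the catalogue by a geometric score. *Collaborative Metric Learning* (CML) [2] uses the Euclidean distance from a single user vector. A user with several interests is hard to place at one point, so Bao et al. [1] proposed DPCML, which keeps $C$ vectors per user and scores an item by the closest of them. Similar designs appear in matrix factorization [3, 4] and in retrieval [5].

The motivating picture in [1] shows two groups of items in the plane that no single point serves well. That picture keeps the item positions and the dimension fixed. A competing single-vector model may move every item and use many more coordinates. If a moderate increase in dimension were always enough, extra user vectors would only be a convenience.

Recent work gives separations for approximating scores [7, 8] and for binary relevance [9, 10, 11]. For example, [9] constructs $N$ documents with multi-vector representations of size $\operatorname{polylog}N$ for which single vectors need dimension $\exp(\Omega((\log N)^{1/3}))$. In that construction the multi-vector model grows with $N$, and the lower bound is far below $N$. Appendix A discusses related work further. A recommender outputs an ordered list, so we study the ordering itself and ask:

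> *How many dimensions does one user vector need in order to rank items as two vectors do?*

**Contributions.** In the worst case it needs as many as arbitrary preferences do. Two vectors in the plane can force dimension $N-1$, and we determine the error in lower dimensions up to a constant factor (Thm. 1). A polynomial separation also holds for every system whose users and items fill the unit disk densely (Thm. 2). Neither result restricts the norms, margins or precision of the competing model.

These results separate one vector from two. Choosing $C$ in practice raises a second question:

> *Once a model has several vectors, can extra dimensions replace the next one?*

For complete rankings, no fixed dimension can, even when the data lie in the plane (Thm. 3). We show that a low-dimensional model must, on part of a suitable catalogue, assign a different vector to each true interest. Without further assumptions, the resulting bound grows very slowly. For bounded embeddings that lose margin at most polynomially, a second argument gives a polynomial bound (Thm. 4). We know of no earlier separation of $C$ from $C-1$ vectors, for every $C$, with the data in one fixed dimension.

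## 2 Methodology

### 2.1 Preliminary

Write $[N]=\{1,\dots,N\}$, and let $\mathbb B$ be the closed unit disk in $\mathbb R^2$. A *planar $C$-vector system* consists of finite sets $\mathcal U$ of users and $\mathcal I$ of items, with embeddings $\boldsymbol g_u^1,\dots,\boldsymbol g_u^C\in\mathbb B$ and $\boldsymbol g_v\in\mathbb B$. Its score is that of DPCML:

$$s(u,v)=\min_{c\in[C]}\|\boldsymbol g_u^c-\boldsymbol g_v\|^2 .$$

Smaller scores are better. We compare such a system with the following models.

**Definition 1 (Competing Model).** An *$(r,D)$-model* has vectors $\boldsymbol h_u^1,\dots,\boldsymbol h_u^r\in\mathbb R^D$ for each user, a vector $\boldsymbol h_v\in\mathbb R^D$ for each item, and an arbitrary *router* $j:\mathcal U\times\mathcal I\to[r]$. Its score is

$$\hat s(u,v)=\|\boldsymbol h_u^{j(u,v)}-\boldsymbol h_v\|^2 .$$

It *reproduces* the system if $s(u,v)<s(u,v')$ always implies $\hat s(u,v)<\hat s(u,v')$.

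**Remark 1.** CML is the case $r=1$. Routing to the nearest vector gives DPCML, and maxima and hard gating networks are covered as well. An inner-product model becomes a distance model after adding two coordinates that equalize the user norms and the item norms. Ties in $s$ need not be preserved.

### 2.2 Motivating Example

**Definition 2 (Cyclic Preferences).** The *cyclic profile* has $N$ items and $N$ users. User $i$ ranks the items, from best to worst, as

$$i,\ i+1,\ \dots,\ N,\ 1,\ \dots,\ i-1 .$$

Think of the items as episodes in order of release. User $i$ wants to continue from episode $i$. As a secondary interest, the user would watch the earlier episodes again from the start.

**Motivation and Discussion.** This is the Condorcet cycle, a classical obstruction to Euclidean preferences with one ideal point [12]. Our starting observation is that each of its two runs can be served by one point in the plane. The obstruction lies entirely in the order of the items. Every top-$K$ *set* is a cyclic interval, which a single vector retrieves when the items are placed on a circle.

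### 2.3 Layered Preferences

To separate $C$ from $C-1$, we need $C$ interests of which any two conflict.

**Definition 3 (Layered Profile).** For $N\ge C\ge2$, the profile $\mathcal L(N,C)$ has item set $[N]$ and one user for each choice of *cuts* $1\le t_1<\dots<t_{C-1}\le N$. For this user, item $k$ lies in *layer*

$$\beta(k)=|\{c:t_c\le k\}|\in\{0,\dots,C-1\}.$$

The user ranks the items in increasing order of $k-N\beta(k)$.

Thus later layers come first, and each layer keeps its natural order. The cyclic profile is $\mathcal L(N,2)$.

**Lemma 1 (Planar Realization).** Some planar $C$-vector system has exactly the rankings of $\mathcal L(N,C)$.

### 2.4 Dense Systems

The realization in Lem. 1 uses widely different scales. The next definition lets us treat ordinary data too.

**Definition 4 (Density).** A planar $C$-vector system is *$\delta$-dense* if:

- every point of $\mathbb B$ is within $\delta$ of an item embedding;
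- for every $(p_1,\dots,p_C)\in\mathbb B^C$, some user satisfies $\|\boldsymbol g_u^c-p_c\|\le\delta$ for all $c$.

## 3 Expressiveness Analysis

We begin with single-vector competitors. All proofs are in Appendix B.

For the cyclic profile, the *pairwise error* of a model is the probability that it fails to order a pair strictly and correctly, for a uniformly random user and pair of distinct items. Let $\mathrm{err}(N,D)$ be the infimum of this error over $(1,D)$-models.

**Theorem 1 (Two Vectors versus One).** For every $N\ge2$, the cyclic profile is generated by a planar $2$-vector system.

(a) A $(1,D)$-model reproducing it exists if and only if $D\ge N-1$. This dimension suffices for any collection of rankings of $N$ items.

(b) If $D\ge1$ and $N\ge4(D+1)$, then
$$\mathrm{err}(N,D)\ge\frac1{256(D+1)^2}.$$
If also $D\ge4$, then $\mathrm{err}(N,D)\le4/(D-3)^2$.

**Theorem 2 (Dense Data).** Let $C\ge2$. Every $(1,D)$-model that reproduces a $\delta$-dense planar $C$-vector system has
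$$D\ge\tfrac17\,\delta^{-1/4}-2 .$$

**Remark 2.** For even $N\ge4$, the proof of Thm. 2 also gives a planar $2$-vector system with $N$ users, $N$ items and $O(\log N)$-bit coordinates that forces $D\ge N/4-1$. A linear separation therefore does not need high precision.

We now allow the competitor several vectors. Let $\mathrm{Ram}(C,n,q)$ be the least $N$ such that every $q$-coloring of the $C$-subsets of $[N]$ is constant on the $C$-subsets of some $n$-element set. Write $\log^{(k)}$ for the $k$-fold iterated logarithm.

**Theorem 3 (Strict Hierarchy).** Let $C\ge2$ and $N\ge\mathrm{Ram}(C,C(D+2),r^C)$. Suppose an $(r,D)$-model reproduces $\mathcal L(N,C)$. Then there are a set $H\subseteq[N]$ of size $C(D+2)$ and *distinct* indices $j_0,\dots,j_{C-1}\in[r]$ with the following property: every user whose cuts lie in $H$ routes each remaining item $k\in H$ to vector $j_{\beta(k)}$.

Consequently, a reproducing model with $r<C$ has $D=\Omega_C(\log^{(C-1)}N)$.

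The analysis in [1] uses bounded embeddings, and its training objective asks for a margin. The next assumption is in that spirit. It bounds the competitor's embeddings and lets its margin depend on the true score gap.

**Assumption 1 (Polynomial Margins).** For $\kappa\ge1$, a model is *$\kappa$-faithful* if all its embeddings lie in the unit ball and

$$\hat s(u,v')-\hat s(u,v)\ge\Big(\frac{s(u,v')-s(u,v)}8\Big)^{\kappa}\qquad\text{whenever }s(u,v')>s(u,v).$$

The original system is $1$-faithful. A single vector can also satisfy the assumption when it has enough dimensions.

**Proposition 1.** There is an absolute constant $\kappa_0$ such that, for every $C$, every planar $C$-vector system has a $\kappa_0$-faithful $(1,|\mathcal I|)$-model.

**Theorem 4 (Polynomial Hierarchy).** Let $1\le r<C$ and $\kappa\ge1$. Every $\kappa$-faithful $(r,D)$-model of a $\delta$-dense planar $C$-vector system satisfies

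$$(D+2)^r\ \ge\ \frac{\delta^{-1/(6\kappa C^2)}}{2\cdot10^7\,C^4}.$$

Random data are dense, which gives the following consequence.

**Corollary 1 (Random Data).** Fix $C\ge2$, $\kappa\ge1$ and $D_0$. Take $N$ users and $N$ items, with all embeddings independent and uniform in $\mathbb B$. With probability tending to one as $N\to\infty$:

(a) every reproducing $(1,D)$-model has $D\ge N^{1/(9C)}$;

(b) no $(C-1,D_0)$-model reproduces the system;

(c) every $\kappa$-faithful $(C-1,D)$-model has $D\ge N^{1/(13\kappa C^4)}$.

## 4 Conclusion & Future Remarks

For complete rankings, the number of user vectors is a resource that no fixed dimension replaces. The second vector can be worth $N-1$ dimensions, and every further vector adds expressive power already in the plane.

The results have three limitations. First, complete rankings demand more than separating positive from negative items, so our bounds do not transfer to binary feedback. Second, for competitors with at least two vectors, we prove a polynomial bound only under Assumption 1. We do not know whether that assumption can be removed. Third, we do not claim that the rates in Thms. 2–4 are sharp.

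## Appendix A: Prior Arts

### A.1 Multi-Vector Representations

**Accessibility.** Guo et al. [4] study which item sets can be recommended jointly and propose several user vectors as a remedy. Weller et al. [6] bound the dimension that single vectors need to retrieve prescribed sets.

**Score approximation.** Jayaram [7] and Jayaram et al. [8] prove dimension lower bounds for approximating multi-vector similarities by one inner product. Our Thms. 1–3 let the competitor distort the scores freely and constrain only their order.

**Binary relevance.** Agarwal et al. [9] use sign-rank to separate multi-vector from single-vector retrieval. The behavior of sign-rank under intersection [10, 11] is the corresponding question for two user vectors. These works ask less of the competitor than we do, so our results do not imply theirs. By using complete rankings, we reach the maximal dimension with a multi-vector model of constant size, and we can treat competitors with several vectors.

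### A.2 Euclidean Preferences and Proof Techniques

Bogomolnaia and Laslier [12] show that $N-1$ dimensions suffice for all rankings of $N$ items and that cyclic profiles need this many. Thorburn et al. [13] use cyclic subprofiles to study approximation error. We reprove the facts we need in Lem. 3. The new parts of Thm. 1 are the planar two-vector realization and the matching error bounds.

Our other tools are classical. Thm. 2 uses the rank inequality of [14]. Thm. 3 uses Ramsey's theorem to make an arbitrary rule depend only on relative order, as in [16]. Thm. 4 removes an unknown assignment by multiplying the candidate residuals, as in [17], and then applies a determinant potential of the kind used for eluder dimension [18].

## Appendix B: Dimension Bounds and Their Proofs

### B.1 Preliminary Lemmas

We use the following observation twice. In a $(1,D)$-model, if $\sum_k\mu_k=0$, then

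$$\sum_k\mu_k\hat s(u,v_k)=\sum_k\mu_k\|\boldsymbol h_{v_k}\|^2-2\Big\langle\boldsymbol h_u,\sum_k\mu_k\boldsymbol h_{v_k}\Big\rangle. \tag{1}$$

Hence a matrix whose rows are users and whose columns are such zero-sum combinations has rank at most $D+1$.

**Lemma 2 (Rank Inequality [14]).** A real square matrix $M$ with no zero row satisfies
$$\operatorname{rank}M\ge\sum_i\frac{|M_{ii}|}{\sum_k|M_{ik}|}.$$

*Proof.* Scale each row to have $\ell_1$-norm one and a nonnegative diagonal entry. All eigenvalues then have modulus at most one, and at most $\operatorname{rank}M$ of them are nonzero. The right-hand side is the trace. ∎

**Lemma 3 (Cycles Need Dimension; cf. [12]).** Consider a $(1,D)$-model and items $v_1,\dots,v_n$, with $n\ge2$ and indices taken modulo $n$. Suppose that for each $i\in J\subseteq[n]$ some user $u_i$ has
$$\hat s(u_i,v_i)<\hat s(u_i,v_{i+1})<\dots<\hat s(u_i,v_{i-1}).$$
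Then $\min\{|J|,n-1\}\le D+1$. If $J=[n]$, then $D\ge n-1$.

*Proof.* Put $M_{ik}=\hat s(u_i,v_{k-1})-\hat s(u_i,v_k)$. Each row sums to zero, and $M_{ik}<0$ for $k\ne i$. For any $J'\subseteq J$ with $|J'|\le n-1$, the submatrix on $J'\times J'$ is therefore strictly diagonally dominant, hence invertible. The first claim follows from (1).

Now let $J=[n]$ and suppose $D\le n-2$. The item vectors have a nonzero affine dependence $\mu$. Since $\sum_k\mu_k=0$, we can write $\mu_k=a_{k+1}-a_k$ for a nonconstant cyclic sequence $a$. Then
$$\sum_k\mu_k\hat s(u_i,v_k)=\sum_ka_kM_{ik}=\sum_{k\ne i}(a_k-a_i)M_{ik}.$$
This is positive when $a_i$ is maximal and negative when $a_i$ is minimal. By (1) it does not depend on $i$, a contradiction. ∎

**Lemma 4 (Few Exposed Indices).** Let $z_1,\dots,z_m\in\mathbb R^R$ have norm at most one, and let $0<\varepsilon\le1/(2m)$. Call $i$ *exposed* if some $w$ with $\|w\|\le1$ satisfies
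$$|\langle w,z_i\rangle|\ge\varepsilon,\qquad|\langle w,z_k\rangle|\le\varepsilon^2\quad\text{for all }k<i.$$
At most $5R$ indices are exposed.

*Proof.* Set $A_i=m\varepsilon^4I+\sum_{k\le i}z_kz_k^\top$. Then
$$\det A_i/\det A_{i-1}=1+z_i^\top A_{i-1}^{-1}z_i\ge1.$$
If $i$ is exposed, Cauchy–Schwarz gives
$$z_i^\top A_{i-1}^{-1}z_i\ge\frac{\langle w,z_i\rangle^2}{w^\top A_{i-1}w}\ge\frac{\varepsilon^2}{2m\varepsilon^4}\ge\frac1\varepsilon.$$
On the other hand, $\det A_m/\det A_0\le(1+\varepsilon^{-4})^R\le\varepsilon^{-5R}$. ∎

### B.2 Key Lemmas

**Restate of Lemma 1.** Some planar $C$-vector system has exactly the rankings of $\mathcal L(N,C)$.

*Proof.* **Step 1: affine scores.** Let $T=2CN$. For the user with cuts $t_1<\dots<t_{C-1}$, define
$$f_0(k)=k,\qquad f_c(k)=k-cN+T^{2(t_c-k)-1}\quad(1\le c<C).$$
If $c>\beta(k)$, the last term is at least $T$, so $f_c(k)>f_0(k)$. If $1\le c\le\beta(k)$, that term is at most $1/T$. Therefore
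$$0\le\min_cf_c(k)-\big(k-N\beta(k)\big)\le1/T.$$
The integers $k-N\beta(k)$ are distinct, so $\min_cf_c$ induces the required ranking.

**Step 2: Euclidean scores.** Write $f_c(k)=k+a_cT^{-2k}+b_c$, where $a_c$ and $b_c$ do not depend on $k$. For large $L$, put
$$x_k=\big(T^{-2k},\,k/L\big),\qquad p_c=\Big(-a_cL,\ -\sqrt{L^4+2Lb_c-a_c^2L^2}\Big).$$
The square root is $L^2+O(1)$, and $\|p_c\|^2=L^4+2Lb_c$. Thus
$$\|x_k-p_c\|^2=L^4+2Lf_c(k)+O(1)\qquad(L\to\infty),$$
uniformly over the finitely many users, items and indices $c$. For large $L$, all rankings agree with those of Step 1. A common rescaling moves all points into $\mathbb B$. ∎

**Rounding.** For a $\delta$-dense system, fix Borel maps $x\mapsto v(x)$ and $p\mapsto u(p)$ that select an item and a user as in Def. 4. Rounding changes each distance by at most $2\delta$, and all distances are at most $2$. Hence

$$\Big|s\big(u(p),v(x)\big)-\min_c\|x-p_c\|^2\Big|\le8\delta. \tag{2}$$

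Write $e(\theta)=(\cos\theta,\sin\theta)$. The next lemma constructs $C$ circles through one point. Each circle carries a progression of points whose nearest center is its own.

**Lemma 5 (Circles through a Common Point).** Let $C\ge2$, $m\ge1$, and set
$$Q=1024C^2m,\qquad\alpha=\frac1{4C},\qquad\omega_c=128C\,Q^{-c}.$$
Take $x\in\mathbb R^2$ with $\|x\|\le1/10$ and, for $c\in[C]$,
$$\theta_c\in[2c\alpha,(2c+1)\alpha],\qquad\rho_c\in\big[\tfrac14+Q^{-c},\ \tfrac14+2Q^{-c}\big].$$
Define $p_c=x-\rho_ce(\theta_c)$ and $x_{c,k}=p_c+\rho_ce(\theta_c+k\omega_c)$ for $k\in[m]$. Then:

(i) $\|p_c\|\le1/2$ and $\rho_c\le1/2$;

(ii) $\min_{c'}\|x_{c,k}-p_{c'}\|=\rho_c$ for all $c$ and $k$;

(iii) $\rho_c^2-\rho_{c'}^2\ge24Q^{-C}$ whenever $c<c'$.

*Proof.* Part (i) is immediate. Part (iii) follows from $\rho_c-\rho_{c'}\ge(Q-2)Q^{-C}$ and $\rho_c+\rho_{c'}\ge1/2$.

For (ii), first let $c'<c$. Since $\|x_{c,k}-x\|\le\rho_cm\omega_c\le64CmQ^{-c}$,
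$$\|x_{c,k}-p_{c'}\|\ge\tfrac14+(Q-64Cm)Q^{-c}>\rho_c.$$

Now let $c'>c$. Put $\Delta=\theta_{c'}-\theta_c\in[\alpha,1]$ and $\tau=k\omega_c\le\alpha/2$. Projecting onto $e(\theta_{c'})$ gives
$$\begin{aligned}
\|x_{c,k}-p_{c'}\|&\ge\rho_{c'}+\rho_c\big(\cos(\Delta-\tau)-\cos\Delta\big)\\
&\ge\rho_{c'}+\tfrac14\,\tau\sin(\alpha/2)\\
&>\tfrac14+\frac{\omega_c\alpha}{16}=\tfrac14+2Q^{-c}\ge\rho_c.\qquad∎
\end{aligned}$$

### B.3 Proof of the Main Results

#### B.3.1 Proof of Thm. 1

The planar realization is Lem. 1 with $C=2$.

**Step 1: exact reproduction.** Lem. 3 gives $D\ge N-1$. Conversely, place the items at the standard basis vectors of $\mathbb R^N$. A user at $y$ gives item $k$ the score $\|y\|^2+1-2y_k$. Every ranking arises from some $y$ with $\sum_ky_k=1$. All these points lie in an affine space of dimension $N-1$.

**Step 2: lower bound on the error.** Fix a model with pairwise error $\eta$, and let $n=2(D+1)$. Split $[N]$ into $2n$ consecutive intervals, each of length at least $N/(4n)$. For $i\in[n]$, choose a user $u_i$ uniformly from interval $2i-1$ and an item $v_i$ uniformly from interval $2i$, all independently.

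The true order of $u_i$ on the chosen items is $v_i,v_{i+1},\dots,v_{i-1}$. Since $n-1>D+1$, Lem. 3 shows that the model gets this whole order right for at most $D+1$ of the chosen users. So every sample contains at least $n/2$ mistakes, where a mistake is a user together with a wrongly ordered pair.

There are at most $\eta N^3/2$ mistakes in total. Each is sampled with probability at most $(4n/N)^3$. Taking expectations gives $32n^3\eta\ge n/2$, so $\eta\ge1/(256(D+1)^2)$.

**Step 3: upper bound on the error.** Let $q=\lfloor D/2\rfloor-1$ and $T=3N$. Split $[N]$ into $q$ intervals of length at most $\lceil N/q\rceil$. Give item $k$ the feature $k$ and, for each interval $B$, the two features $\mathbf 1_B(k)$ and $\mathbf 1_B(k)T^{-2k}$. For a user $i\in B$, the score
$$k+N\,\mathbf 1[k<\min B]+\mathbf 1_B(k)\,T^{2(i-k)-1}$$
is linear in these $2q+1$ features.

This score orders a pair correctly unless both items lie in $B$ and precede $i$. There are fewer than $N/q$ such items, so the error is at most $q^{-2}\le4/(D-3)^2$.

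Add one coordinate to equalize the item norms. A linear score with coefficient vector $w$ then equals the squared distance to $-w/2$, up to a user constant. The dimension used is $2q+2\le D$. ∎

#### B.3.2 Proof of Thm. 2

Let $m\ge4$ be even with $8\delta m^4<1$. Put $\rho=1/4$, $\mu=1/(2m^2)$ and $e_k=e(2\pi k/m)$, with indices modulo $m$. Consider the points $x_k=\rho e_k$. For each $i$, consider the two centers
$$-\mu e_i\qquad\text{and}\qquad(2\rho-2\mu)e_i,$$
repeating one of them if $C>2$.

**Step 1: the ranking.** Let $\phi=2\pi(k-i)/m$. The squared distances from $x_k$ to these centers are
$$\rho^2+\mu^2+2\rho\mu\cos\phi\qquad\text{and}\qquad(\rho-2\mu)^2+2\rho(2\rho-2\mu)(1-\cos\phi).$$
For $k\ne i$ we have $1-\cos\phi\ge8/m^2$. The second quantity is then at least $(\rho-2\mu)^2+2\mu>(\rho+\mu)^2$, so the first center determines the score.

Thus the score decreases along $x_{i+1},\dots,x_{i+m/2}$ and increases from there to $x_{i-1}$. Each step has size at least $2\rho\mu\cdot8/m^2=2/m^4$. The point $x_i$ has score $(\rho-2\mu)^2$. It beats every other point by at least
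$$(\rho-\mu)^2-(\rho-2\mu)^2\ge\mu/4\ge2/m^4.$$
Since $16\delta<2/m^4$, all these comparisons survive the rounding (2). Call the rounded users and items $u_i$ and $v_k$.

**Step 2: the rank.** Write $F_i(k)=\hat s(u_i,v_k)$, and set
$$M_{ik}=F_i(k-1)+F_i(k+1)-2F_i(k).$$
By Step 1, $M_{ii}>0$ and
$$\sum_k|F_i(k+1)-F_i(k)|=M_{ii}+F_i(i+1)+F_i(i-1)-2F_i(i+m/2)<2M_{ii}.$$
Hence $\sum_k|M_{ik}|<4M_{ii}$. Lem. 2 and (1) give $D+1\ge m/4$.

The largest admissible $m$ is at least $(8\delta)^{-1/4}-2$, which gives the stated bound. If no $m$ is admissible, that bound is negative and there is nothing to prove.

The argument uses only $m$ users and $m$ items, specified to accuracy $\Theta(m^{-4})$. This proves Remark 2. ∎

#### B.3.3 Proof of Thm. 3

**Step 1: making the router depend only on the layer.** Color each $C$-subset $S=\{k_0<\dots<k_{C-1}\}$ of $[N]$ by a tuple in $[r]^C$. Its entry with index $c$ is the vector to which the user with cuts $S\setminus\{k_c\}$ routes item $k_c$. For that user, $k_c$ lies in layer $c$.

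By the assumption on $N$, there is a set $H$ of size $C(D+2)$ whose $C$-subsets all have the same color $(j_0,\dots,j_{C-1})$. This gives the routing property. It remains to show that the indices are distinct.

**Step 2: two layers cannot share a vector.** Suppose $j_c=j_{c'}$ with $c<c'$. Put $\ell=c'-c$ and $n=D+2$. Inside $H$, choose sets and single items in the order
$$A<G_1<v_1<G_2<v_2<\dots<G_n<v_n<B,$$
where
$$|A|=c,\qquad|G_i|=\ell,\qquad|B|=C-1-c'.$$
This uses $(C-1-\ell)+n(\ell+1)\le Cn$ elements, so it is possible.

Let $u_i$ be the user with cuts $A\cup G_i\cup B$. For this user, $v_k$ lies in layer $c$ if $k<i$ and in layer $c'$ if $k\ge i$. The user therefore ranks these items as
$$v_i,\dots,v_n,v_1,\dots,v_{i-1},$$
and routes all of them to the single vector $\boldsymbol h_{u_i}^{j_c}$. Lem. 3 gives $D\ge n-1=D+1$, a contradiction.

**Step 3: the rate.** If $r<C$, distinct indices cannot exist. Hence $N<\mathrm{Ram}(C,C(D+2),C^C)$. For fixed $C$ and $q$, the Erdős–Rado bound [15] states that $\mathrm{Ram}(C,n,q)$ is at most a $(C-1)$-fold exponential of $O_{C,q}(n)$. Therefore $D=\Omega_C(\log^{(C-1)}N)$. ∎

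#### B.3.4 Proof of Thm. 4

We will find one user and one item for which the model's $r$ squared distances approximate $C$ well-separated numbers. Set
$$R=(D+2)^r,\qquad m=10^4C^2R,\qquad Q=1024C^2m,\qquad\varepsilon=Q^{-2\kappa C^2}.$$
Since $Q\le2\cdot10^7C^4R$, it suffices to derive a contradiction from

$$\delta\le Q^{-6\kappa C^2}. \tag{3}$$

Choose $x$ and all $\theta_c,\rho_c$ independently and uniformly from the ranges in Lem. 5. Define $p=(p_1,\dots,p_C)$ and $x_{c,k}$ as in that lemma. All these points lie in $\mathbb B$ by part (i).

**Step 1: removing the router.** For a user $u$ and $\lambda\in[0,4]$, put
$$P_{u,\lambda}(v)=\prod_{j=1}^r\frac{\|\boldsymbol h_u^j-\boldsymbol h_v\|^2-\lambda}{10}.$$
Factor $j$ is the inner product of
$$\tfrac15\big(\|\boldsymbol h_u^j\|^2-\lambda,\ -2\boldsymbol h_u^j,\ 1\big)\qquad\text{and}\qquad\tfrac12\big(1,\ \boldsymbol h_v,\ \|\boldsymbol h_v\|^2\big).$$
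Both vectors have norm at most one. Taking tensor products gives
$$P_{u,\lambda}(v)=\langle w_{u,\lambda},\Phi(v)\rangle,$$
where both vectors lie in the unit ball of $\mathbb R^R$ and $\Phi$ depends only on the item. Every factor has absolute value at most one, and one factor corresponds to the routed vector. Hence

$$|P_{u,\lambda}(v)|\le|\hat s(u,v)-\lambda|. \tag{4}$$

**Step 2: the common point is usually not exposed.** Fix $c$, a center $y$ with $\|y\|\le1/2$, and a radius $\rho\le1/2$. Write $z(\theta)=\Phi\big(v(y+\rho e(\theta))\big)$. Call an angle $\theta$ *exposed* if some $w$ with $\|w\|\le1$ satisfies
$$|\langle w,z(\theta)\rangle|\ge\varepsilon,\qquad|\langle w,z(\theta+k\omega_c)\rangle|\le\varepsilon^2\quad\text{for all }k\in[m].$$
This condition depends only on a finite list of rounded items, so it is measurable.

For any $\theta$, apply Lem. 4 to $z_i=z(\theta-i\omega_c)$, $i\in[m]$. An exposed angle gives an exposed index, so at most $5R$ of these $m$ angles are exposed. Averaging over $\theta\in[0,2\pi)$ shows that the exposed angles have measure at most $10\pi R/m$.

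For fixed $\rho_c$, the change of variables $(x,\theta_c)\mapsto(p_c,\theta_c)$ has Jacobian one. Also, $p_c$ lies in a disk of area $\pi/4$. The probability that $\theta_c$ is exposed on the circle with center $p_c$ and radius $\rho_c$ is therefore at most
$$\frac{(\pi/4)(10\pi R/m)}{(\pi/100)\,\alpha}=\frac{1000\pi CR}{m}.$$
The probability that this happens for some $c$ is at most $\pi/10<1/2$.

**Step 3: the model is usually almost constant on a level.** For a user $u$, call a level $\ell\in\mathbb R$ *heavy* if two items satisfy
$$|s(u,v)-\ell|\le8\delta,\qquad|s(u,v')-\ell|\le8\delta,\qquad|\hat s(u,v)-\hat s(u,v')|>\varepsilon^2.$$

A faithful model preserves strict comparisons. Heavy levels more than $16\delta$ apart therefore give disjoint subintervals of $[0,4]$, each longer than $\varepsilon^2$. So a maximal family of heavy levels with this separation has at most $4/\varepsilon^2$ members. It follows that all heavy levels together have measure at most $128\delta/\varepsilon^2$.

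For fixed $p$ and $c$, the points $x$ for which $\|x-p_c\|^2$ is heavy for $u(p)$ thus have area at most $128\pi\delta/\varepsilon^2$.

Given $x$, the centers are independent. In polar coordinates, the density of $p_c$ is at most $Q^c/(\alpha/4)\le Q^{c+1}$. The joint density of $(x,p)$ is therefore at most $(100/\pi)Q^{C(C+3)/2}$. Moreover, $p$ lies in a set of volume $(\pi/4)^C\le1$. By (3), the probability that some $\rho_c^2$ is heavy for $u(p)$ is at most
$$12800\,C\,Q^{C(C+3)/2}\,\frac{\delta}{\varepsilon^2}\le12800\,C\,Q^{C(C+3)/2-2C^2}<\frac12.$$

**Step 4: all $C$ values appear at one item.** By Steps 2 and 3, we can fix an outcome in which no $\theta_c$ is exposed and no $\rho_c^2$ is heavy. Put
$$u=u(p),\qquad v=v(x),\qquad\lambda_c=\hat s\big(u,v(x_{c,1})\big).$$

By Lem. 5(ii) and (2), each item $v(x_{c,k})$ has true score within $8\delta$ of $\rho_c^2$. This level is not heavy, so (4) gives
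$$\big|P_{u,\lambda_c}\big(v(x_{c,k})\big)\big|\le\varepsilon^2\qquad\text{for all }k\in[m].$$
Since $\theta_c$ is not exposed, $|P_{u,\lambda_c}(v)|<\varepsilon$. Some index $j(c)\in[r]$ therefore satisfies

$$\Big|\|\boldsymbol h_u^{j(c)}-\boldsymbol h_v\|^2-\lambda_c\Big|<10\varepsilon^{1/r}\le10Q^{-2\kappa C}. \tag{5}$$

For $c<c'$, Lem. 5(iii), (2) and (3) give
$$s\big(u,v(x_{c,1})\big)-s\big(u,v(x_{c',1})\big)\ge24Q^{-C}-16\delta\ge8Q^{-C}.$$
Faithfulness then yields
$$\lambda_c-\lambda_{c'}\ge Q^{-\kappa C}>20Q^{-2\kappa C}.$$
By (5), the indices $j(1),\dots,j(C)$ are distinct. This contradicts $r<C$. ∎

#### B.3.5 Proof of Prop. 1

Fix a smooth, compactly supported function $\chi$ equal to one on $\mathbb B$. Define
$$f_u(x)=\chi(x)\min_c\|x-\boldsymbol g_u^c\|^2.$$
The minimum equals $\|x\|^2$ plus a concave $2$-Lipschitz function. The Hessian of the latter is a negative semidefinite measure, whose mass on any fixed disk is bounded by a constant, by integration by parts. Hence $\nabla f_u$ is bounded and has bounded variation, uniformly in $u$ and $C$. It follows that
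$$\|\nabla f_u(\cdot+y)-\nabla f_u\|_2^2\le2\|\nabla f_u\|_\infty\,\|\nabla f_u(\cdot+y)-\nabla f_u\|_1=O(\|y\|).$$
Integrating against $\|y\|^{-5/2}$ over $\|y\|\le1$ bounds the Sobolev norm of $\nabla f_u$ in $H^{1/4}(\mathbb R^2)$. Thus $\|f_u\|_{H^{5/4}}\le K$ for an absolute constant $K$.

Since $5/4>1$, evaluation at $x$ is a bounded functional on $H^{5/4}(\mathbb R^2)$. Its representing vector $k_x$ has a norm $K'$ that does not depend on $x$. Set
$$\boldsymbol h_v=k_{\boldsymbol g_v}/K',\qquad\boldsymbol h_u=-f_u/K,$$
and project the user vectors onto the span of the item vectors. All vectors now lie in a unit ball of dimension at most $|\mathcal I|$. Moreover, $\hat s(u,v)=a\,s(u,v)$ up to a user constant, where $a=2/(KK')$.

For a gap $0<\Delta\le4$ we have $(\Delta/8)^\kappa\le2^{-\kappa-2}\Delta$. This is at most $a\Delta$ once $\kappa$ exceeds an absolute constant. ∎

#### B.3.6 Proof of Corol. 1

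Apply a union bound over $\delta/2$-nets of $\mathbb B$ and $\mathbb B^C$. The probability that the system is not $\delta$-dense is at most
$$O_C(\delta^{-2C})\exp\big(-\Omega_C(N\delta^{2C})\big).$$
With probability tending to one, the system is therefore $\delta$-dense for some $\delta=O_C\big((\log N/N)^{1/(2C)}\big)$. Parts (a) and (c) follow from Thms. 2 and 4.

For (b), use Thm. 3 to choose $N_0$ such that no $(C-1,D_0)$-model reproduces $\mathcal L(N_0,C)$. Realize this profile by Lem. 1, and let $\gamma>0$ be its smallest score gap. Once $16\delta<\gamma$, inequality (2) shows that the rounded users and items have the same rankings. A model reproducing the random system would then reproduce $\mathcal L(N_0,C)$, which is impossible. ∎
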